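# THE INEXACT GAUSS-NEWTON METHOD WITH BOUNDED CONDITION NUMBERS CONVERGES NEAR EVERY ZERO OF AN ANALYTIC SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x^*$ be any zero of a real analytic system. We prove that the undamped inexact Gauss-Newton method converges to a zero from every point of a ball about $x^*$, provided that the relative errors in the steps are at most some $\lambda<1$ and the condition numbers of the derivatives at the iterates are at most some $K$. The radius depends on the system, $\lambda$ and $K$. The derivative may vanish at $x^*$, its rank may vary, and $x^*$ need not be isolated. The bound on the condition numbers is automatic for one real or complex equation, and for any system whose equations are processed one at a time. At isolated zeros we obtain a rate whose exponent cannot be improved in general. The proof constructs a majorant function of several variables from a Lipschitz stratification.

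**Keywords.** Gauss-Newton method; Local convergence; Singular equation; Majorant function; Polyak step; Lipschitz stratification.

## 1. Introduction

We consider the equation

$$F(x)=0, \tag{1.1}$$

where $D\subset\mathbb R^j$ is open and $F=(F_1,\dots,F_m):D\to\mathbb R^m$. The inexact Gauss-Newton method for (1.1) is

$$x_{n+1}=x_n-F'(x_n)^\dagger\,(F(x_n)-r_n),\qquad n=0,1,2,\dots, \tag{1.2}$$

where $\dagger$ denotes the Moore-Penrose inverse and $r_n$ is a residual. Its behaviour near a zero $x^*$ with invertible derivative was described by Dembo, Eisenstat and Steihaug [8] and by Ypma [22]. For derivatives of constant rank see Dedieu and Kim [7].

Argyros and George [2] studied (1.2) for singular equations. Besides majorant conditions on $F'$, they assume that near $x^*$

$$F'(x^*)\ne0,\quad \operatorname{rank}F'(x)\le\operatorname{rank}F'(x^*),\quad |[I-F'(x)^\dagger F'(x)](x-x^*)|\le\theta|x-x^*| \tag{1.3}$$

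with $\theta<1$. Their residual control, in the form used in their proof, is

$$|r_n|\le\lambda_n|F(x_n)|,\qquad \lambda_n\,\kappa(F'(x_n))\le\lambda,\qquad \kappa(A):=\|A\|\,\|A^\dagger\|. \tag{1.4}$$

Conditions (1.3) force $F'(x^*)$ to be injective. Indeed, the second makes $F'(x)^\dagger$ continuous at $x^*$, and the third then fails along $\ker F'(x^*)$. They also imply that the condition number in (1.4) is bounded near $x^*$. This last property can hold at very degenerate zeros, including zeros with $F'(x^*)=0$. We therefore ask: *can all of (1.3) be replaced by a bound on the condition number?*

For one equation $f(x)=0$ we always have $\kappa\le1$. The question then includes whether

$$x_{n+1}=x_n-\frac{f(x_n)}{|\nabla f(x_n)|^2}\nabla f(x_n) \tag{1.5}$$

converges near every zero of $f$. For $f\ge0$, this is gradient descent with Polyak's step [19].

The results known to us need additional structure.

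- At singular zeros of square systems, convergence has been proved from cones or starlike domains under nondegeneracy conditions on higher derivatives [9, 10, 11]. Zeng [24] treats semiregular zeros by truncating the rank.
- Iteration (1.5) and its Kaczmarz version for systems have been analysed under convexity [19], star-convexity [23], sharpness with weak convexity [6], or a tangential cone condition [21]. Under fourth-order growth, Polyak steps are interlaced with short gradient steps in [5].
- The Łojasiewicz approach [1] covers all analytic functions, but it requires descent, which (1.5) does not provide.

In the present study we answer the question affirmatively for every real analytic $F$. In particular, (1.5) converges near every zero of every analytic function. The answer is negative for $C^\infty$ functions.

Neither $|F(x_n)|$ nor $|x_n-x^*|$ need decrease. We construct a function of $x$ that does decrease, and whose gradient is tangent to a Lipschitz stratification in the sense of Mostowski [15] and Parusiński [18]. Such stratifications were applied to subgradient sequences by Lai and Song [14]. Auxiliary control functions for continuous gradient trajectories appear in [13].

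Section 2 collects the tools. The results are stated in Section 3 and proved in Section 4. Section 5 gives examples and Section 6 concludes.

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $U(x,R)$ for an open ball and $\mathbb B$ for the closed unit ball. Recall that $A^\dagger A$ and $AA^\dagger$ are the orthogonal projections onto $\operatorname{im}A^\dagger=(\ker A)^\perp$ and $\operatorname{im}A$. The letter $C$ and the symbol $O(\cdot)$ involve constants that may change from line to line. They never depend on the points considered, or on $K$ and $\lambda$.

For $t>0$ and a nonzero vector or scalar $z$, put

$$h(t)=\frac{t^2}{2}\log\frac1t,\qquad \ell(z)=z\log\frac1{|z|},$$

and set $h(0)=0$, $\ell(0)=0$. Since $|z_i|\log(|z|/|z_i|)\le|z|$, we have

$$\ell(z)=(\ell(z_1),\dots,\ell(z_n))+O(|z|),\qquad z\in\mathbb R^n. \tag{2.1}$$

We use four known results. For subanalytic sets see [4].

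**Lemma 2.1** ([18, Section 1]; see also [16]). *Let $X\subset\mathbb R^N$ be compact and subanalytic. Let a finite family of compact subanalytic subsets of $X$ be given, one of which is a single point. There are compact subanalytic sets $\emptyset=X^{-1}\subset X^0\subset\dots\subset X^N=X$ with the following properties.*

*(a) Each $S^k=X^k\setminus X^{k-1}$ is empty or a smooth $k$-dimensional submanifold. Each given subset is a union of connected components of the sets $S^k$.*

*(b) For $p\in S^k$ write $T_p=T_pS^k$, and call a vector field $\eta$ on a subset of $X$ tangent if $\eta(p)\in T_p$ at each point. If $k\ge1$ and $X^{k-1}\subset Z\subset X^k$, then every $L$-Lipschitz tangent field on $Z$ extends to a $CL$-Lipschitz tangent field on $X^k$.*

In the general form of (b), the constant also involves a bound for the field on the lowest nonempty $X^k$. Here that set is $X^0$, where tangent fields vanish.

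**Lemma 2.2** ([12]). *Every bounded subanalytic subset of $\mathbb R^N$ is a finite union of sets $E$ such that any $p,q\in E$ are joined in $E$ by a rectifiable arc of length at most $C|p-q|$.*

**Lemma 2.3** (Hironaka; see [4, Theorems 0.2 and 4.4]). *Let a compact subset of $\mathbb R^n$, finitely many subanalytic sets $E\subset\mathbb R^n$ and finitely many analytic functions $g$ on $\mathbb R^n$ be given. The compact set is covered by finitely many images $\phi([-1,1]^n)$, where $\phi$ is analytic near the cube and, on the cube:*

*(a) whether $\phi(u)\in E$ depends only on the sign vector of $u$ in $\{-,0,+\}^n$;*

*(b) each $g\circ\phi$ is identically zero, or is a monomial times a nowhere vanishing analytic function.*

To obtain this simultaneous form, rectilinearize the sets one after another. They are then described by the signs of finitely many analytic functions. Transform the product of these functions and the pulled-back functions $g$, omitting any that vanish identically, to normal crossings.

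**Lemma 2.4** (Whitney; see [20, Chapter VI]). *Let $Z\subset\mathbb R^N$ be compact and nonempty, and let $\delta=\operatorname{dist}(\cdot,Z)$.*

*(a) There is a smooth, locally finite partition of unity $\{\varphi_\nu\}$ on $\mathbb R^N\setminus Z$, of bounded overlap, with $\operatorname{supp}\varphi_\nu\subset U(c_\nu,\delta(c_\nu)/2)$ for some points $c_\nu$, and $|\partial^\alpha\varphi_\nu|\le C\delta^{-|\alpha|}$ for $|\alpha|\le2$.*

*(b) Let $e:Z\to\mathbb R^N$ be Lipschitz, with $|\langle e(p),q-p\rangle|\le C|p-q|^2$ for $p,q\in Z$. Then some function $G$ on $\mathbb R^N$ with Lipschitz gradient satisfies $G=0$ and $\nabla G=e$ on $Z$.*

The following notion takes the place of the scalar majorant functions of [2].

**Definition 2.5.** Let $F(x^*)=0$. A $C^1$ function $V$ on a ball about $x^*$ is a *logarithmic majorant* of $F$ at $x^*$ if, for all $x,y$ in that ball and $i=1,\dots,m$,

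$$V(x)=h(|x-x^*|)+O(|x-x^*|^2),\qquad \nabla V(x)=\ell(x-x^*)+O(|x-x^*|), \tag{2.2}$$

$$V(y)\le V(x)+\langle\nabla V(x),y-x\rangle+h(|y-x|)+C|y-x|^2, \tag{2.3}$$

$$F_i'(x)\nabla V(x)=\ell(F_i(x))+O(|F_i(x)|). \tag{2.4}$$

The logarithmic terms have exact coefficients and dominate the unspecified constants near $x^*$. This is what will allow undamped steps.

## 3. Local Convergence

Throughout this section, $F$ is real analytic on $D$, and $x^*\in D$ satisfies $F(x^*)=0$.

**Theorem 3.1.** *$F$ has a logarithmic majorant at $x^*$.*

We state the convergence theorem for a block version of (1.2). For a nonempty $I\subset\{1,\dots,m\}$, let $F_I=(F_i)_{i\in I}$. At step $n$ choose any nonempty block $I_n$ and put

$$J_n=F_{I_n}'(x_n),\qquad b_n=F_{I_n}(x_n),\qquad x_{n+1}=x_n-J_n^\dagger(b_n-r_n). \tag{3.1}$$

Method (1.2) is the case $I_n=\{1,\dots,m\}$.

**Theorem 3.2.** *There are a constant $c>0$ and a continuous function $\rho\ge0$ near $x^*$, with $\rho(x)/|x-x^*|\to1$ as $x\to x^*$, for which the following holds. Let*

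$$K\ge1,\qquad 0\le\lambda<1,\qquad |x_0-x^*|<\exp\Big(-\frac{cK}{1-\lambda}\Big).$$

*Suppose that each step of (3.1) satisfies*

$$\kappa(J_n)\le K,\qquad |J_n^\dagger r_n|\le\lambda\,|J_n^\dagger b_n|. \tag{3.2}$$

*Then $\{x_n\}$ is well defined, and the numbers $t_n=\rho(x_n)$ satisfy*

$$\frac{t_n}2\le|x_n-x^*|\le2t_n,\qquad t_{n+1}^2\le t_n^2-\frac{1-\lambda^2}{4}\,|J_n^\dagger b_n|^2. \tag{3.3}$$

*Moreover, $\{x_n\}$ converges to a point $\bar x$, and $F_i(\bar x)=0$ for every $i$ that belongs to infinitely many blocks $I_n$. In particular, for method (1.2) the limit is a zero of $F$.*

The derivative of a real function has $\kappa\le1$. So does the real derivative of a holomorphic function $\mathbb C^j\to\mathbb C$, since its two singular values coincide. This gives the following corollary.

**Corollary 3.3.** *Let $0\le\lambda<1$.*

*(a) Let $f$ be one real analytic or holomorphic function of any number of variables. Every zero of $f$ is the centre of a ball from which all sequences (1.2) with $|r_n|\le\lambda|f(x_n)|$ converge to zeros of $f$.*

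*(b) Every zero of a real analytic system $F$ is the centre of a ball from which all sequences*

$$x_{n+1}=x_n-\omega_nF_{i_n}'(x_n)^\dagger F_{i_n}(x_n),\qquad |\omega_n-1|\le\lambda,$$

*converge to zeros of $F$, provided that each index is used infinitely often.*

**Remark 3.4.** (a) The second condition in (3.2) is Ypma's residual control [22]. Near $x^*$, the control (1.4) implies it with any constant larger than $\lambda$; this follows from (4.13) below. Hence, for analytic $F$, a bound on $\kappa(F'(x_n))$ can replace all of (1.3), and every $\lambda<1$ is allowed in (1.4).

(b) Unlike the radius in [2], ours is not explicit, because $c$ depends on a stratification.

**Theorem 3.5.** *Suppose that $x^*$ is an isolated zero. Then there are $\mu\ge1$ and $c_0>0$ such that*

$$|F'(x)^\dagger F(x)|\ge c_0|x-x^*|^\mu\quad\text{near }x^*. \tag{3.4}$$

*Let $\{x_n\}$ be generated by (1.2) under the hypotheses of Theorem 3.2, with $x_0$ close enough to $x^*$. If (3.4) holds with $\mu=1$, then $x_n\to x^*$ R-linearly. If it holds with $\mu>1$, then*

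$$|x_n-x^*|\le C_\lambda\, n^{-1/(2\mu-2)},\qquad n\ge1, \tag{3.5}$$

*with $C_\lambda$ independent of $n$.*

Example 5.2 shows that the exponent in (3.5) is attained for every integer $\mu\ge2$.

## 4. Proofs

We take $x^*=0$.

### 4.1. Proof of Theorem 3.1

Let $X$ be a compact subanalytic subset of $\Omega=U(0,1/2)\subset\mathbb R^N$, stratified as in Lemma 2.1 with $0\in X^0$. We first construct a function whose gradient is tangent on $X$. At the end we take $X$ to be a union of graphs.

Let $P_p$ be the orthogonal projection onto $T_p$, and let $Q_p=I-P_p$. For $p\in S^k$ with $k\ge1$, put $d(p)=\operatorname{dist}(p,X^{k-1})$. Define

$$\sigma(p)=\{\eta(p):\ \eta\text{ is a 1-Lipschitz tangent field on }X\}.$$

This is a convex symmetric subset of $T_p$, and

$$\sigma(p)\subset\sigma(q)+|p-q|\mathbb B,\qquad p,q\in X. \tag{4.1}$$

For $p\in S^k$ with $k\ge1$, we also have

$$T_p\cap d(p)\mathbb B\subset C\sigma(p). \tag{4.2}$$

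Indeed, if $v$ belongs to the left side, the field equal to $0$ on $X^{k-1}$ and to $v$ at $p$ is tangent and 1-Lipschitz. It extends to $X$ by repeated use of Lemma 2.1(b).

Relations (4.1) and (4.2) give $d(p)\|Q_qP_p\|\le C|p-q|$. For subspaces of equal dimension, $\|Q_qP_p\|=\|Q_p-Q_q\|$. Thus

$$d(p)\|Q_p-Q_q\|\le C|p-q|,\qquad p,q\in S^k. \tag{4.3}$$

Decompose $S^1,S^2,\dots$ by Lemma 2.2 and list the pieces, in this order, as $E_1,\dots,E_M$. Put

$$Z_0=X^0,\qquad Z_i=Z_{i-1}\cup\overline{E_i},\qquad \delta_i=\operatorname{dist}(\cdot,Z_i),\qquad \delta_{-1}=1+\delta_0.$$

Then $Z_M=X$. If $E_i\subset S^k$, then $X^{k-1}\subset Z_{i-1}\subset Z_i\subset X^k$. We claim that for $0\le i\le M$ and $p,q\in Z_i$,

$$\delta_{i-1}(p)\|Q_p-Q_q\|\le C|p-q|,\qquad \delta_{i-1}(p)|Q_p(q-p)|\le C|p-q|^2. \tag{4.4}$$

For $i=0$ this holds because $Z_0$ is finite. If $i\ge1$ and $p$ or $q$ lies in $Z_{i-1}$, it holds because $\delta_{i-1}(p)\le|p-q|$.

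Otherwise $p,q\in\overline{E_i}\cap S^k$, and by continuity we may assume $p,q\in E_i$. As $\delta_{i-1}(p)\le d(p)$, the first inequality follows from (4.3). For the second, take an arc $\gamma$ as in Lemma 2.2, write $Q_p(q-p)=\int(Q_p-Q_\gamma)\gamma'$, and use (4.3) again.

For each $x$ fix a nearest point $\pi_i(x)\in Z_i$. For $\tau>0$ put

$$a_i(x,\tau)=\log\frac{\delta_{i-1}(x)+\tau}{\delta_i(x)+\tau}\ \ge0.$$

**Lemma 4.1.** *For $0\le i\le M$ there is $W_i\in C^1(\mathbb R^N)$, vanishing with its gradient on $Z_i$, such that for $\tau=|y-x|>0$,*

$$\nabla W_i(y)-\nabla W_i(x)=a_i(x,\tau)\,Q_{\pi_i(x)}(y-x)+O(\tau).$$

**Proof.** Write $\delta=\delta_i$ and $\Delta=\delta_{i-1}$. For $t>0$ with $t\ge\delta(x)$, define the quadratic polynomial

$$R_{x,t}(z)=\frac a2\,|Q_p(z-p)|^2,\qquad p=\pi_i(x),\quad a=\log\Big(1+\frac{\Delta(x)}t\Big).$$

Let $(x',t')$ be another such pair, with data $p',a'$, and suppose that $|x-x'|\le t$ and $t/3\le t'\le3t$. We first show that

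$$\partial^\alpha(R_{x,t}-R_{x',t'})(z)=O(t^{2-|\alpha|}),\qquad |z-x|\le t,\quad|\alpha|\le2. \tag{4.5}$$

We have $a-a'=O(1)$, $|p-p'|=O(t)$ and $te^a\le\Delta(p)+2t$. Hence (4.4) gives $\|Q_p-Q_{p'}\|=O(e^{-a})$ and

$$Q_p(z-p)-Q_{p'}(z-p')=Q_p(p'-p)+(Q_p-Q_{p'})(z-p')=O(te^{-a}).$$

Since $ae^{-a}\le1$, (4.5) follows.

Using Lemma 2.4(a) for $Z_i$, set $W_i=\sum_\nu\varphi_\nu R_{c_\nu,\delta(c_\nu)}$ off $Z_i$, and $W_i=0$ on $Z_i$. By (4.5) and the product rule,

$$\partial^\alpha W_i(x)=(\partial^\alpha R_{x,\delta(x)})(x)+O(\delta(x)^{2-|\alpha|}),\qquad x\notin Z_i,\quad|\alpha|\le2. \tag{4.6}$$

In particular, $W_i/\delta$ and $\nabla W_i$ tend to $0$ at $Z_i$. So $W_i$ is $C^1$, with zero gradient on $Z_i$.

Now let $t=\delta(x)+\tau$. Since $\delta\le\Delta$, we have $a_i(x,\tau)=\log(1+\Delta(x)/t)+O(1)$. It therefore suffices to show that the values of $\nabla(W_i-R_{x,t})$ at $x$ and $y$ differ by $O(\tau)$.

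If $\tau\le\delta(x)/2$, then $t/3\le\delta\le t$ on the segment $[x,y]$. By (4.5) and (4.6), the Hessian of $W_i-R_{x,t}$ is $O(1)$ there, as required.

If $\tau>\delta(x)/2$, then $t\le3\tau$. Let $z\in\{x,y\}$, so that $\delta(z)\le t$. We have

$$\nabla W_i(z)=\nabla R_{z,t}(z)+O(t).$$

Indeed, both gradients vanish if $z\in Z_i$. Otherwise use (4.6), and note that replacing $\delta(z)$ by $t$ changes the gradient of the polynomial at $z$ by at most $\delta(z)\log(t/\delta(z))\le t$. Finally, (4.5) gives $\nabla(W_i-R_{x,t})(z)=O(t)=O(\tau)$. ∎

Call a vector field $\xi$ on $\Omega$ *admissible* if

$$\xi(y)-\xi(x)=\sum_{i=0}^Ma_i(x,\tau)\,Q_{\pi_i(x)}(y-x)+O(\tau),\qquad\tau=|y-x|>0. \tag{4.7}$$

The gradient of $\sum_iW_i$ is admissible, and adding a Lipschitz field preserves admissibility.

**Lemma 4.2.** *If $\xi$ is admissible, then*

$$\xi(y)-\xi(x)-\ell(y-x)\in C\sigma(y)+C|y-x|\mathbb B,\qquad x,y\in X. \tag{4.8}$$

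**Proof.** Let $\tau=|y-x|>0$ and $a_i=a_i(x,\tau)$. As $\delta_M(x)=0$, the sum $\sum_ia_i$ telescopes to $\log(1/\tau)+O(1)$. So the left side of (4.8) equals $-\sum_iv_i+O(\tau)$, where $v_i=a_iP_{\pi_i(x)}(y-x)$.

We have $v_0=0$. Let $i\ge1$ with $a_i>0$, and put $p=\pi_i(x)$. Then

$$\delta_{i-1}(p)\ge\delta_{i-1}(x)-\delta_i(x)=(e^{a_i}-1)(\delta_i(x)+\tau)\ge a_i(\delta_i(x)+\tau).$$

Thus $p\notin Z_{i-1}$, so $d(p)\ge\delta_{i-1}(p)$. It follows that $|v_i|\le a_i\tau\le\varepsilon d(p)$, where $\varepsilon=\tau/(\delta_i(x)+\tau)\le1$. Since $|p-y|\le\delta_i(x)+\tau$, relations (4.2) and (4.1) give

$$v_i\in C\varepsilon\sigma(p)\subset C\sigma(y)+C\tau\mathbb B.$$

Summing over $i$ proves (4.8). ∎

The next lemma supplies tangent vectors with the same increments $\ell(y-x)$, on a bounded number of points at a time.

**Lemma 4.3.** *For any $q_1,\dots,q_n\in X$ with $n\le N+2$, there are vectors $v(q_a)\in T_{q_a}$ such that*

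$$v(q_a)-v(q_b)=\ell(q_a-q_b)+O(|q_a-q_b|),\qquad1\le a,b\le n.$$

**Proof.** Apply Lemma 2.3 in $(\mathbb R^N)^n$ to the compact set $X\times\dots\times X$, the sets $\{q:q_a\in S^k\}$, and the coordinates of all differences $q_a-q_b$. Write the given tuple as $(\phi_1(u),\dots,\phi_n(u))$, where $\phi$ is one of the finitely many resulting maps. Put

$$w=(\ell(u_1),\dots,\ell(u_{Nn})),\qquad v(q_a)=\phi_a'(u)w.$$

For small $|t|$, the point $u+tw$ lies in the cube and has the same sign vector as $u$. Hence $v(q_a)\in T_{q_a}$.

Let $g$ be a coordinate of $\phi_a-\phi_b$. If $g(u)=0$, then $g(u+tw)=0$ for small $|t|$, so $g'(u)w=0$. Otherwise $g=u^\alpha g_0$, where $g_0$, $1/g_0$ and $g_0'$ are bounded on the cube. In that case

$$g'(u)w=g(u)\log\frac1{|u^\alpha|}+u^\alpha g_0'(u)w=\ell(g(u))+O(|g(u)|).$$

Now apply (2.1). The estimate also shows that equal points receive equal vectors. ∎

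**Proposition 4.4.** *There is $W\in C^1(\Omega)$ with $W(0)=0$ whose gradient is admissible and tangent on $X$.*

**Proof.** The function $\sum_iW_i$ vanishes at $0$, and its gradient is admissible and vanishes on $Z_0$. Suppose inductively that we have a $C^1$ function vanishing at $0$ whose gradient $\xi$ is admissible and tangent on $Z_{i-1}$. Let $E_i\subset S^k$, and put

$$e(p)=Q_p\xi(p),\qquad p\in Z_i.$$

Thus $e=0$ on $Z_{i-1}$. We show that $e$ is Lipschitz.

Let $x\in Z_i\setminus Z_{i-1}$ and $y\in Z_i$. Put $q_0=x$. As long as $q_a\in S^l$ with $l\ge1$, let $q_{a+1}$ be a nearest point to $q_a$ in $X^{l-1}$, so that $|q_a-q_{a+1}|=d(q_a)$. This chain ends at some $q_n\in X^0$ with $n\le N$.

Apply Lemma 4.3 to $q_0,\dots,q_n,y$, and put $\zeta=\xi-v$ on these points. By (4.8), any two of them satisfy

$$\zeta(q')-\zeta(q)\in C\sigma(q')+C|q-q'|\mathbb B. \tag{4.9}$$

We have $\zeta(q_n)=0$. If $\zeta(q_{a+1})\in C\sigma(q_{a+1})$, then (4.9) and (4.1) give $\zeta(q_a)\in C\sigma(q_a)+Cd(q_a)\mathbb B$. Projecting and using (4.2), we obtain

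$$P_{q_a}\zeta(q_a)\in C\sigma(q_a),\qquad|Q_{q_a}\zeta(q_a)|\le Cd(q_a).$$

For $a\ge1$ we have $q_a\in X^{k-1}\subset Z_{i-1}$. So $\zeta(q_a)$ is tangent, it belongs to $C\sigma(q_a)$, and the argument continues. After at most $N$ steps we reach

$$\zeta(x)\in e(x)+C\sigma(x),\qquad|e(x)|\le Cd(x). \tag{4.10}$$

If $y\in X^{k-1}$, then $e(y)=0$ and $|e(x)|\le Cd(x)\le C|x-y|$. Otherwise $y\in S^k$. By (4.9), (4.10) and (4.1),

$$\zeta(y)\in e(x)+C\sigma(y)+C|x-y|\mathbb B.$$

Applying $Q_y$ gives $e(y)=Q_ye(x)+O(|x-y|)$. Also $Q_ye(x)-e(x)=(Q_y-Q_x)e(x)=O(|x-y|)$, by (4.3) and (4.10). So $e$ is Lipschitz on $Z_i$.

Consequently $|e(p)|\le C\delta_{i-1}(p)$, and (4.4) yields

$$|\langle e(p),q-p\rangle|\le C\delta_{i-1}(p)|Q_p(q-p)|\le C|p-q|^2,\qquad p,q\in Z_i.$$

Subtract the function $G$ of Lemma 2.4(b). The new function vanishes at $0$, and its gradient is admissible and tangent on $Z_i$. After $M$ steps we obtain $W$. ∎

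**Proof of Theorem 3.1.** Let $N=j+1$, and let $B\subset D$ be a small closed ball about $0$. Let $Y_0=B\times\{0\}$, and let $Y_i$ be the graph of $F_i$ over $B$. Stratify $X=Y_0\cup\dots\cup Y_m\subset\Omega$ compatibly with these sets and with $\{0\}$. Take $W$ from Proposition 4.4 and define $V(x)=W(x,0)$.

Since $\nabla W(0)=0$, relation (4.7) at $x=0$ reads $\nabla W(y)=\ell(y)+O(|y|)$. This and its integral along rays give (2.2).

Each $Q_p$ is an orthogonal projection, $Q_p=I$ on $Z_0$, and $\sum_ia_i(x,\tau)\le\log(3/\tau)$. Hence (4.7) gives

$$\tau^2\Big(\log\frac1{|x|+\tau}-C\Big)\le\langle\nabla W(y)-\nabla W(x),y-x\rangle\le\tau^2\Big(\log\frac1\tau+C\Big). \tag{4.11}$$

Integrating the upper bound along a segment gives (2.3).

Finally, let $p=(x,0)$ and $q=(x,F_i(x))$. Tangency to $Y_0$ gives $\nabla W(p)=(\nabla V(x),0)$. The functional $\psi(u,t)=t-F_i'(x)u$ has bounded norm and vanishes on $T_q$. It therefore vanishes on $\nabla W(q)$ and on $\sigma(q)$. By (4.8),

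$$\nabla W(q)-\nabla W(p)-(0,\ell(F_i(x)))\in C\sigma(q)+C|F_i(x)|\mathbb B.$$

Applying $\psi$ gives (2.4). ∎

### 4.2. Proof of Theorem 3.2

Let $V$ be a logarithmic majorant. The function $h$ is strictly increasing on $[0,1/e]$. By (2.2), $\rho=h^{-1}\circ V$ is defined near $0$ and $\rho(x)/|x|\to1$. Fix a small ball $U_0$ about $0$ on which $\rho(x)/2\le|x|\le2\rho(x)$.

**Lemma 4.5.** *There is $c_1>0$, depending only on $F$ and $x^*$, with the following property. Let $K\ge1$, $0\le\lambda<1$ and $|x|<R:=\exp(-c_1K/(1-\lambda))$. For a block $I$, put*

$$J=F_I'(x),\qquad b=F_I(x),\qquad z=J^\dagger b,\qquad s=-z+J^\dagger r.$$

*If $\kappa(J)\le K$ and $|J^\dagger r|\le\lambda|z|$, then $x+s\in U_0$ and*

$$|b|\le C|z|,\qquad\rho(x+s)^2\le\rho(x)^2-\frac{1-\lambda^2}4|z|^2.$$

**Proof.** If $b=0$, then $z=s=0$. Otherwise put $\xi=\nabla V(x)$, $L=\log(1/|x|)$ and $\Lambda=\log(1/|b|)$. We have $L>c_1K/(1-\lambda)$. Also $\Lambda\ge L-C$, because $|b|\le C|x|$. We take $c_1$ large compared with the constants below.

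By (2.4) and (2.1),

$$J\xi=\Lambda b+O(|b|). \tag{4.12}$$

So the distance from $b$ to $\operatorname{im}J$, which equals $|b-Jz|$, is at most $C|b|/\Lambda$. Hence

$$(1-C/\Lambda)|b|\le\|J\|\,|z|. \tag{4.13}$$

In particular $|b|\le2\|J\||z|\le C|z|$, and $\|J^\dagger\||b|\le2K|z|$. Applying $J^\dagger$ to (4.12), we obtain

$$J^\dagger J\xi=\Lambda z+O(K|z|). \tag{4.14}$$

By (2.2), $(\Lambda-CK)|z|\le|\xi|\le(L+C)|x|$, so $|z|\le2|x|$. Since $|s+z|\le\lambda|z|$, we have $0<|s|\le2|z|$. Therefore $|x+s|\le5|x|$ and $x+s\in U_0$.

As $s\in\operatorname{im}J^\dagger$, (4.14) gives $\langle\xi,s\rangle\le\Lambda\langle z,s\rangle+CK|z|^2$. Moreover,

$$h(|s|)=\frac{|s|^2}2\Big(\Lambda+\log\frac{|b|}{|z|}+\log\frac{|z|}{|s|}\Big)\le\frac\Lambda2|s|^2+C|z|^2.$$

Inserting both estimates in (2.3), we find

$$
\begin{aligned}
V(x+s)-V(x)&\le\frac\Lambda2\big(|s+z|^2-|z|^2\big)+CK|z|^2\\
&\le-\Big(\frac{1-\lambda^2}2\Lambda-CK\Big)|z|^2\le-\frac{1-\lambda^2}3L|z|^2.
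\end{aligned}
$$

Let $t=\rho(x)$ and $t_+=\rho(x+s)$, so that $t_+\le t$. On $[0,t]$ we have $h'\le t\log(1/t)\le\frac43Lt$. Thus

$$t^2-t_+^2\ge t(t-t_+)\ge\frac{3}{4L}\big(h(t)-h(t_+)\big)\ge\frac{1-\lambda^2}4|z|^2.\qquad∎$$

**Proof of Theorem 3.2.** Take $c=c_1+\log4$, so that $|x_0|<R/4$. By induction, Lemma 4.5 gives (3.3) and

$$|x_n|\le2t_n\le2t_0\le4|x_0|<R.$$

Summing (3.3) shows that $J_n^\dagger b_n\to0$, and hence $b_n\to0$.

To pass to convergence, we adapt a cluster point argument familiar from convex feasibility problems [3]. Let $\bar x$ be a cluster point and let $\bar I=\{i:F_i(\bar x)=0\}$. Since $b_n\to0$, there are $\varepsilon_0>0$ and $n_0$ such that $I_n\subset\bar I$ whenever $n\ge n_0$ and $|x_n-\bar x|<\varepsilon_0$. In particular $\bar I\ne\emptyset$.

Apply Theorem 3.1 and Lemma 4.5 to $F_{\bar I}$ at its zero $\bar x$, with the same $K$ and $\lambda$. We obtain a function $\bar\rho$ and a radius $\bar R$. Given $0<\varepsilon<\min\{\varepsilon_0,\bar R\}$, choose $n_1\ge n_0$ with $|x_{n_1}-\bar x|<\varepsilon/4$. By induction,

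$$|x_n-\bar x|\le2\bar\rho(x_n)\le2\bar\rho(x_{n_1})<\varepsilon,\qquad n\ge n_1.$$

Thus $x_n\to\bar x$, and $I_n\subset\bar I$ for all large $n$. ∎

### 4.3. Proof of Theorem 3.5

Inequality (4.13) was obtained without any bound on $\kappa$. It gives $|F'(x)^\dagger F(x)|\ge|F(x)|/C$ near $0$. So (3.4) follows from the Łojasiewicz inequality $|F(x)|\ge|x|^\mu/C$, valid for some $\mu\ge1$ near an isolated zero [4, Section 6].

By (3.3) and (3.4), the numbers $\beta_n=t_n^2$ satisfy $\beta_{n+1}\le\beta_n-\gamma\beta_n^\mu$ for some $\gamma>0$. For $\mu=1$ this is geometric decay. For $\mu>1$, convexity of $\beta\mapsto\beta^{1-\mu}$ gives

$$\beta_{n+1}^{1-\mu}\ge\beta_n^{1-\mu}+(\mu-1)\gamma$$

as long as $\beta_{n+1}>0$. This proves (3.5). ∎

**Remark 4.6.** Proposition 4.4 also applies to nearest-point projections onto closed subanalytic sets $Y_1,\dots,Y_m$ containing $0$. Stratify their union in a small closed ball, compatibly with each set and with $\{0\}$. If $x$ is near $0$ and $y$ is a nearest point to $x$ in $Y_i$, then $x-y\perp T_y$, so $\langle\nabla W(y),x-y\rangle=0$. The lower bound in (4.11) then gives $W(y)\le W(x)-|x-y|^2$.

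The proof of Theorem 3.2 now applies with $\operatorname{dist}(\cdot,Y_i)$ in place of $F_i$. Hence successive projections started near $0$ converge to a common point of the sets, in any order that uses each set infinitely often. For two sets, compare [17].

## 5. Numerical Examples

All examples are worked in closed form, with $x=(u,v)\in\mathbb R^2$ and $x^*=0$.

**Example 5.1** (the distance need not decrease). Let $f=(v-u^2)^2+u^6$. The origin is its only zero. On the parabola $v=3u^2/2$,

$$\langle\nabla f(x),x\rangle=-\tfrac12u^4+6u^6<0$$

for small $u\ne0$. So arbitrarily near the solution there are points at which (1.5) moves away from it, and $f$ is not star-convex about the origin. Nevertheless, Corollary 3.3(a) gives convergence from a full ball for every $\lambda<1$.

**Example 5.2** (the rate is sharp). Let $f=u^2+v^{2\mu}$ with an integer $\mu\ge2$. Near $0$ we have $|\nabla f|\le C\sqrt f$, so (3.4) holds with this $\mu$. For $v>0$, put $w=|u|/v^\mu$. One step of (1.5) is

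$$u_+=u(1-2\gamma),\qquad v_+=v(1-2\mu\gamma v^{2\mu-2}),\qquad\gamma=\frac{w^2+1}{4(w^2+\mu^2v^{2\mu-2})}.$$

As $v\to0$, $w_+$ tends to $(1-w^2)/(2w)$ uniformly on $[1/2,2/3]$. This limit equals $3/4$ at $w=1/2$ and $5/12$ at $w=2/3$.

For small $v_0$, consider the region $\{1/2\le w\le2/3,\ 0<v\le v_0\}$. The image of any arc in it joining $w=1/2$ to $w=2/3$ contains another such arc. Nested compact subarcs therefore give an orbit that never leaves the region. Along this orbit $v_n-v_{n+1}\asymp v_n^{2\mu-1}$, so $|x_n|\asymp n^{-1/(2\mu-2)}$.

**Example 5.3** (the bound on $\kappa$ cannot be dropped). Let $F=(u^2+v^3,v^2)$ on $D=U(0,1)$. For $uv\ne0$, the exact step (1.2) is

$$u_+=\frac u2+\frac{v^3}{4u},\qquad v_+=\frac v2.$$

From $(v^4,v)$ with small $v>0$, it leaves $D$. If the two equations are used alternately, Corollary 3.3(b) gives convergence from a full ball.

**Example 5.4** (smoothness is not enough). Let $f=a(u)v^2+g(u)$, where

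$$a(u)=e^{-1/u^2}\big(2+\sin(u^{-3})\big),\qquad g(u)=e^{-2/u^2},\qquad a(0)=g(0)=0.$$

This function is $C^\infty$ and has no critical point outside its zero set. The function $u^3a'(u)/a(u)$ is unbounded above and below as $u\downarrow0$. It therefore equals $-12$ at a sequence of points $u_k\downarrow0$.

Put $v_k=(g(u_k)/(3a(u_k)))^{1/2}$, which tends to $0$. At $(u_k,\pm v_k)$ we have $f_u=0$ and $f/f_v=\pm2v_k$. Hence (1.5) exchanges these two points, and cycles of period two accumulate at the origin.

## 6. Conclusion

For analytic systems, a bound on the condition numbers at the iterates can replace the rank and kernel conditions (1.3) in the local analysis of the inexact Gauss-Newton method. For one equation, or for equations processed one at a time, no condition on the zero is needed. Neither analyticity nor, for general systems, the bound on the condition numbers can simply be omitted. We have not obtained an explicit value of the constant $c$ in the radius, or a rate for $|x_n-\bar x|$ at nonisolated zeros.

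## References

[1] P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531–547.

[2] I. K. Argyros and S. George, On the convergence of inexact Gauss-Newton method for solving singular equations, J. Nonlinear Funct. Anal. 2016 (2016), Article ID 1.

[3] H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996), 367–426.

[4] E. Bierstone and P. D. Milman, Semianalytic and subanalytic sets, Publ. Math. IHÉS 67 (1988), 5–42.

[5] D. Davis, D. Drusvyatskiy and L. Jiang, Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth, preprint (2024).

[6] D. Davis, D. Drusvyatskiy, K. J. MacPhee and C. Paquette, Subgradient methods for sharp weakly convex functions, J. Optim. Theory Appl. 179 (2018), 962–982.

[7] J.-P. Dedieu and M.-H. Kim, Newton's method for analytic systems of equations with constant rank derivatives, J. Complexity 18 (2002), 187–209.

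[8] R. S. Dembo, S. C. Eisenstat and T. Steihaug, Inexact Newton methods, SIAM J. Numer. Anal. 19 (1982), 400–408.

[9] A. Griewank, Starlike domains of convergence for Newton's method at singularities, Numer. Math. 35 (1980), 95–111.

[10] A. F. Izmailov, A. S. Kurennoy and M. V. Solodov, Critical solutions of nonlinear equations: local attraction for Newton-type methods, Math. Program. 167 (2018), 355–379.

[11] C. T. Kelley and Z. Q. Xue, Inexact Newton methods for singular problems, Optim. Methods Softw. 2 (1993), 249–267.

[12] K. Kurdyka, On a subanalytic stratification satisfying a Whitney property with exponent 1, in: Real Algebraic Geometry (Rennes, 1991), Lecture Notes in Math. 1524, Springer (1992), 316–322.

[13] K. Kurdyka, T. Mostowski and A. Parusiński, Proof of the gradient conjecture of R. Thom, Ann. of Math. 152 (2000), 763–792.

[14] L. Lai and M. Song, On the diameter of subgradient sequences in o-minimal structures, preprint (2025).

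[15] T. Mostowski, Lipschitz equisingularity, Dissertationes Math. 243 (1985).

[16] N. Nguyen and G. Valette, Lipschitz stratifications in o-minimal structures, Ann. Sci. Éc. Norm. Supér. 49 (2016), 399–421.

[17] D. Noll and A. Rondepierre, On local convergence of the method of alternating projections, Found. Comput. Math. 16 (2016), 425–455.

[18] A. Parusiński, Lipschitz stratification of subanalytic sets, Ann. Sci. Éc. Norm. Supér. 27 (1994), 661–696.

[19] B. T. Polyak, Minimization of unsmooth functionals, USSR Comput. Math. Math. Phys. 9 (1969), 14–29.

[20] E. M. Stein, Singular Integrals and Differentiability Properties of Functions, Princeton University Press (1970).

[21] Q. Wang, W. Li, W. Bao and X. Gao, Nonlinear Kaczmarz algorithms and their convergence, J. Comput. Appl. Math. 399 (2022), 113720.

[22] T. J. Ypma, Local convergence of inexact Newton methods, SIAM J. Numer. Anal. 21 (1984), 583–590.

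[23] R. Yuan, A. Lazaric and R. M. Gower, Sketched Newton-Raphson, SIAM J. Optim. 32 (2022), 1555–1583.

[24] Z. Zeng, A Newton's iteration converges quadratically to nonisolated solutions too, arXiv:2101.09180.
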